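# Short Proofs for Overparameterized Gradient Descent with Applications to Neural Nets

Claude

*Autonomous unpublished manuscript*

***Abstract*—A model with more parameters than data can typically fit its labels in many ways. A theorem of Oymak says that if the Jacobian stays close to a matrix of full row rank, gradient descent converges linearly to a fit near its initialization. We derive this theorem, with better constants, from one sharp inequality for linear regression: a gradient step shortens the residual by at least the smallest singular value times the length of the step. The inequality has a three-line proof, and the nonlinearity costs one application of the triangle inequality. We also give an elementary proof of the companion theorem on random ReLU features, in which resampling replaces the appeals to Gaussian concentration and the matrix Chernoff bound.**

## I. Introduction

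Consider fitting labels $y\in\mathbb R^n$ at inputs $x_1,\dots,x_n\in\mathbb R^d$ with a model that has $p\ge n$ parameters. Let $f(\theta)\in\mathbb R^n$ be the vector of predictions and $\mathcal J(\theta)\in\mathbb R^{n\times p}$ its Jacobian. Gradient descent on $\mathcal L(\theta)=\frac12\|y-f(\theta)\|^2$ reads

$$\theta_{\tau+1}=\theta_\tau+\Delta_\tau,\qquad \Delta_\tau=\eta\,\mathcal J(\theta_\tau)^Tr_\tau,\qquad r_\tau=y-f(\theta_\tau).\tag{1}$$

Here $\|\cdot\|$ is the Euclidean norm on vectors and the spectral norm on matrices.

The main result of [8] concerns Jacobians that have norm at most $\beta$, have smallest singular value at least $2\alpha$ at $\theta_0$, and stay within $\alpha/3$ of $\mathcal J(\theta_0)$ on the ball of radius $5\|r_0\|/\alpha$ around $\theta_0$. It states that for $\eta\le1/\beta^2$,

$$\|r_\tau\|\le\Big(1-\frac{\eta\alpha^2}{4}\Big)^\tau\|r_0\|,\qquad \frac\alpha5\|\theta_\tau-\theta_0\|+\|r_\tau\|\le\|r_0\|.\tag{2}$$

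Two features make this delicate. The Jacobian need not be Lipschitz, so the descent lemma for smooth losses is unavailable. Also, the permitted deviation $\alpha/3$ does not shrink as the condition number $\beta/\alpha$ grows.

Both difficulties disappear if progress and error are measured per unit of distance traveled. A step $\Delta$ shortens the linearized residual by at least $\frac{5\alpha}{3}\|\Delta\|$, and the linearization error is at most $\frac{2\alpha}{3}\|\Delta\|$. Section III proves (2) by subtracting these bounds. Section IV treats the other theorem of [8], on training the output layer of a random network. Neither proof relies on a result from the works cited.

## II. Related works

**Convergence near initialization:** The bounds (2) are stated without proof in [8]. The closest arguments are those of Oymak and Soltanolkotabi [9], [10]. The potential that adds distance traveled to residual norm comes from [9], and we keep it. Their approach writes $r_{\tau+1}=(I-\eta\bar{\mathcal J}\mathcal J^T)r_\tau$, where $\bar{\mathcal J}$ is the Jacobian averaged along the step. One then bounds the nonsymmetric product $\bar{\mathcal J}\mathcal J^T$ from below, expands the squared residual, and extracts a square root to return to the potential. Our proof needs none of these steps. Path length bounds under a Polyak–Łojasiewicz condition appear in [4], but those for gradient descent assume Lipschitz gradients.

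Two classical ideas underlie our argument. Subtracting the Lipschitz constant of a perturbation from the smallest singular value of a linear map is the principle of Graves' theorem [3]. The calculation in Lemma 1 is an instance of the monotonicity of the Cauchy–Schwarz defect with respect to the inner product, studied by Dragomir and Mond [2]. Our contribution is to apply it to a gradient step.

**Random features:** The singular value bound in [8] is proved by Gaussian concentration, conditioning on all neurons having bounded output, and the matrix Chernoff bound. The standard proofs of that bound rest on the Golden–Thompson inequality or Lieb's concavity theorem [12]. A related estimate appears in [10]. Becchetti, Russo and Skorupinski [1] treat homogeneous activations by truncation and matrix Chernoff.

We also truncate, and our Lemma 2 is, up to constants, a case of the known Chernoff bound. Its proof uses the mean-square contraction familiar from the randomized Kaczmarz method [11] and from random matrix products [6]. Comparing sampling with and without replacement is also an established device [5], [7]. We have not seen these ideas combined to give the eigenvalue bound as they are below.

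## III. Gradient Descent with Overparameterization

We start with one step of linear regression. For $J\in\mathbb R^{n\times p}$, write $\sigma_{\min}(J)=\min_{\|u\|=1}\|J^Tu\|$.

**Lemma 1.** *Suppose $\sigma_{\min}(J)\ge\sigma$, $\eta>0$ and $\eta\|J\|^2\le1$. For every $r\in\mathbb R^n$, the step $\Delta=\eta J^Tr$ satisfies*

$$\|r-J\Delta\|\le\|r\|-\sigma\|\Delta\|.$$

*Proof.* By homogeneity, take $\|r\|=1$. For any unit vector $u$, the step size condition and the inequality $a^2+b^2\ge2ab$ give

$$\begin{aligned}
1-\langle u,r\rangle=\tfrac12\|u-r\|^2&\ge\tfrac\eta2\|J^Tu-J^Tr\|^2\\
&\ge\eta\|J^Tu\|\,\|J^Tr\|-\eta\langle J^Tu,J^Tr\rangle\\
&\ge\sigma\|\Delta\|-\langle u,J\Delta\rangle.
\end{aligned}$$

Thus $\langle u,r-J\Delta\rangle\le1-\sigma\|\Delta\|$. Maximize over $u$. □

Now let $f$ be differentiable, with a possibly discontinuous Jacobian. Fix $\theta_0$ and $\alpha>0$. The three hypotheses of [8] are as follows.

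**Assumption 1.** *$\sigma_{\min}(\mathcal J(\theta_0))\ge2\alpha$.*

**Assumption 2.** *$\|\mathcal J(\theta)\|\le\beta$ for every $\theta\in\mathbb R^p$.*

**Assumption 3.** *$\|\mathcal J(\theta)-\mathcal J(\theta_0)\|\le\alpha/3$ on the ball $\mathcal B=\{\theta:\|\theta-\theta_0\|\le R\}$.*

The first two force $\beta\ge2\alpha$.

**Theorem 1.** *Let Assumptions 1–3 hold with $R\ge\|r_0\|/\alpha$, and let $0<\eta\le1/\beta^2$. For every $\tau\ge0$, the iterates (1) satisfy*

$$\|r_\tau\|\le\Big(1-\frac{5\eta\alpha^2}{3}\Big)^\tau\|r_0\|,\tag{3}$$

$$\alpha\sum_{s<\tau}\|\Delta_s\|+\|r_\tau\|\le\|r_0\|.\tag{4}$$

*In particular, both bounds in (2) hold.*

*Proof.* Both claims hold at $\tau=0$. Assume them at $\tau$, and put $J=\mathcal J(\theta_\tau)$. Since $\alpha\|\Delta_\tau\|\le\alpha\eta\beta\|r_\tau\|\le\|r_\tau\|$, inequality (4) gives $\sum_{s\le\tau}\|\Delta_s\|\le\|r_0\|/\alpha$. Hence $\theta_\tau$ and $\theta_{\tau+1}$ lie in $\mathcal B$.

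By Assumptions 1 and 3, $\sigma_{\min}(J)\ge5\alpha/3$, and $\|\mathcal J(\theta)-J\|\le2\alpha/3$ on $\mathcal B$. The mean value inequality for $\theta\mapsto f(\theta)-J\theta$ therefore gives

$$\|f(\theta_{\tau+1})-f(\theta_\tau)-J\Delta_\tau\|\le\tfrac{2\alpha}{3}\|\Delta_\tau\|.\tag{5}$$

By the triangle inequality and Lemma 1,

$$\|r_{\tau+1}\|\le\|r_\tau-J\Delta_\tau\|+\tfrac{2\alpha}{3}\|\Delta_\tau\|\le\|r_\tau\|-\alpha\|\Delta_\tau\|.\tag{6}$$

This proves (4) at $\tau+1$. Substituting $\|\Delta_\tau\|\ge\frac{5\alpha}{3}\eta\|r_\tau\|$ in (6) proves (3) at $\tau+1$. □

The reduction to the linear case works because Lemma 1 is sharp: equality holds when $JJ^Tr=\sigma^2r$. The customary estimate $\|r-J\Delta\|^2\le\|r\|^2-\eta\|J^Tr\|^2$, followed by $\sqrt{1-t}\le1-t/2$, gives only $\sigma/2$ in place of $\sigma$. That would leave $\alpha/6$ in (6), short of the $\alpha/5$ required in (2).

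**Nondifferentiable models:** The theorem also holds when $f$ is locally Lipschitz and the matrix $\mathcal J$ in (1) and Assumptions 1–3 equals its derivative only almost everywhere, as for a one-hidden-layer ReLU network. Only (5) needs justification. The map $h(\theta)=f(\theta)-J\theta$ has derivative of norm at most $2\alpha/3$ almost everywhere in $\mathcal B$. On any smaller concentric ball, its sufficiently fine mollifications are therefore $(2\alpha/3)$-Lipschitz. Passing to the limit and using continuity, $h$ is $(2\alpha/3)$-Lipschitz on $\mathcal B$.

**Implications for the distance to initialization:** By (4) the iterates converge to a point $\theta_\infty$, and by (3) it has zero loss. If $f(\theta)=y$, Assumption 2 gives $\|r_0\|\le\beta\|\theta-\theta_0\|$. Consequently

$$\|\theta_\infty-\theta_0\|\le\sum_{s\ge0}\|\Delta_s\|\le\frac{\|r_0\|}{\alpha}\le\frac\beta\alpha\inf_{\mathcal L(\theta)=0}\|\theta-\theta_0\|.$$

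This is the near shortest distance property of [8], with the factor $5\beta/\alpha$ reduced to $\beta/\alpha$.

## IV. Output Layers of Neural Nets

Consider the network $x\mapsto v^T\phi(Wx)$, where $W\in\mathbb R^{k\times d}$ is random and only $v$ is trained. Let $X$ have rows $x_j^T$, and set $\Phi=\phi(WX^T)\in\mathbb R^{k\times n}$. The predictions are $\Phi^Tv$, so the Jacobian is constant. To apply Theorem 1, it remains to bound $\sigma_{\min}(\Phi^T)=\lambda_{\min}(\Phi^T\Phi)^{1/2}$ from below. As in [8], the letter $\alpha$ now describes the population covariance.

**Assumption 4.** *For $g\sim\mathcal N(0,I_d)$ and some $\alpha>0$, $\ \mathbb E[\phi(Xg)\phi(Xg)^T]\succeq\alpha^2I$.*

**Theorem 2.** *Let the $x_j$ be unit vectors, let $W$ have independent $\mathcal N(0,1)$ entries, and let $\phi$ be measurable with $|\phi(t)|\le|t|$, as ReLU is. Under Assumption 4,*

$$\mathbb P\Big(\sigma_{\min}(\Phi^T)\le\frac{\alpha\sqrt k}{2}\Big)\le n\exp\Big(-\frac{k\alpha^2}{256\,n\log(36n/\alpha^2)}\Big).\tag{7}$$

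*If $n,k\ge2$ and $k\ge26000\,n\log(n)\log(k)/\alpha^2$, this probability is at most $n^{-100}$.*

Outside this event, $\Phi$ has rank $n$. The theorem thus contains [8, Theorem 2], whose failure probability $n^{-100}+k^{-100}$ is vacuous when $n=1$ or $k=1$.

The idea is to run stochastic gradient descent on a random sample for a quarter of an epoch. Most draws are fresh, so the iteration contracts at nearly the population rate. It could not do so if the sample mean had a small eigenvalue.

**Lemma 2.** *Let $A_1,\dots,A_k$ be independent symmetric $n\times n$ matrices with $0\preceq A_i\preceq I$ and $\mathbb E[(I-A_i)^2]\preceq(1-\varepsilon)I$, where $0<\varepsilon\le1$. Their average $\bar A$ satisfies*

$$\mathbb P\big(\lambda_{\min}(\bar A)\le\varepsilon/4\big)\le ne^{-\varepsilon k/16}.$$

*Proof.* Let $m=\lceil k/4\rceil$. Draw independent uniform indices $i_1,\dots,i_m\in\{1,\dots,k\}$, independently of the matrices. Set $P_0=I$ and $P_t=(I-A_{i_t})P_{t-1}$, so that

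$$\|P_t\|_F^2=\operatorname{tr}\big(P_{t-1}^T(I-A_{i_t})^2P_{t-1}\big).$$

Condition on $i_1,\dots,i_t$. If $i_t$ has not appeared before, then $A_{i_t}$ is independent of $P_{t-1}$, and step $t$ multiplies the expected squared norm by at most $1-\varepsilon$. Otherwise the norm still cannot increase. Whatever the earlier indices are, $i_t$ is new with probability at least $3/4$. Hence

$$\mathbb E\|P_m\|_F^2\le n(1-3\varepsilon/4)^m.$$

Now condition on the matrices instead. The mean of $P_m$ is then $(I-\bar A)^m$. Writing $q$ for the probability to be bounded, Jensen's inequality gives

$$\mathbb E\|P_m\|_F^2\ge\mathbb E\|(I-\bar A)^m\|_F^2\ge q(1-\varepsilon/4)^{2m}.$$

Since $1-3\varepsilon/4\le(1-\varepsilon/4)^3$, we obtain $q\le n(1-\varepsilon/4)^m\le ne^{-\varepsilon k/16}$. □

*Proof of Theorem 2.* Let $w_i^T$ be the rows of $W$, and put $z_i=\phi(Xw_i)$ and $Q_i=\|z_i\|^2$. The diagonal entries in Assumption 4 show that $\alpha\le1$. Define

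$$L=8n\log\frac{36n}{\alpha^2},\qquad \varepsilon=\frac{\alpha^2}{2L}\le1,\qquad A_i=\frac{z_iz_i^T}{2L}\mathbf 1_{\{Q_i\le L\}}.$$

Each $x_j^Tw_i$ is standard normal, so convexity gives

$$\mathbb Ee^{Q_i/(4n)}\le\frac1n\sum_{j=1}^n\mathbb Ee^{(x_j^Tw_i)^2/4}=\sqrt2.$$

Multiplying the bounds $Q_i\le8ne^{Q_i/(8n)}$ and $\mathbf 1_{\{Q_i>L\}}\le e^{(Q_i-L)/(8n)}$, we get

$$\mathbb E\big[Q_i\mathbf 1_{\{Q_i>L\}}\big]\le8\sqrt2\,n\,e^{-L/(8n)}\le\alpha^2/3.$$

Since $z_iz_i^T\preceq Q_iI$, Assumption 4 now yields $\mathbb EA_i\succeq\frac23\varepsilon I$. Also $0\preceq A_i\preceq I/2$, so

$$\mathbb E[(I-A_i)^2]\preceq I-\tfrac32\mathbb EA_i\preceq(1-\varepsilon)I.$$

By Lemma 2, outside an event of probability at most $ne^{-k\alpha^2/(32L)}$,

$$\frac1k\Phi^T\Phi=\frac1k\sum_{i=1}^kz_iz_i^T\succeq2L\bar A\succ\frac{\alpha^2}{4}I.$$

This is (7). Finally, the width condition implies $k\ge36n/\alpha^2$, so $\log(36n/\alpha^2)\le\log k$. The exponent in (7) is then at most $-101\log n$. □

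**Discussion:** Neither proof needs a tool beyond elementary calculus, linear algebra and Jensen's inequality. In Theorem 1, the Jacobian has to be controlled on a ball only one fifth as wide as in [8], and the bound covers the whole path. In Theorem 2, large neurons are discarded rather than excluded by a union bound, which removes the term $k^{-100}$. The order of the required width is unchanged, and these arguments do not address the questions raised in [8] about input-layer training and depth.

## References

[1] L. Becchetti, M. Russo, and R. Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. *arXiv:2609.39855*, 2026.

[2] S. S. Dragomir and B. Mond. On the superadditivity and monotonicity of Schwarz's inequality in inner product spaces. *Contributions, Macedonian Academy of Sciences and Arts*, 15(2):5–22, 1994.

[3] L. M. Graves. Some mapping theorems. *Duke Mathematical Journal*, 17:111–114, 1950.

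[4] C. Gupta, S. Balakrishnan, and A. Ramdas. Path length bounds for gradient descent and flow. *arXiv:1908.01089*, 2019.

[5] D. Gross and V. Nesme. Note on sampling without replacing from a finite collection of matrices. *arXiv:1001.2738*, 2010.

[6] D. Huang, J. Niles-Weed, J. A. Tropp, and R. Ward. Matrix concentration for products. *arXiv:2003.05437*, 2020.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[8] S. Oymak. Overparameterized nonlinear optimization with applications to neural nets. In *International Conference on Sampling Theory and Applications*, 2019.

[9] S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? *arXiv:1812.10004*, 2018.

[10] S. Oymak and M. Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. *arXiv:1902.04674*, 2019.

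[11] T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. *Journal of Fourier Analysis and Applications*, 15:262–278, 2009.

[12] J. A. Tropp. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8(1–2):1–230, 2015.
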